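\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Vad}{\mathcal{V}_{ad}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\oW}{\overline{W}}
\newcommand{\oN}{\overline{N}}
\newcommand{\oP}{\overline{\mathbb{P}}}
\newcommand{\oE}{\overline{\mathbb{E}}}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
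\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{\bf A Short Proof, and a Correction, of the Maximum Principle\\
for Partially Observed Control with Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Hao, Wen and Xiong stated a necessary maximum principle for partially observed forward-backward systems with regime switching and an uncertain parameter. Their control domain is convex, their coefficients have Lipschitz derivatives and are Lipschitz in the parameter, and their cost is a supremum over a convex, weakly compact set of priors. We give a short proof under their hypotheses. It consists of one stability estimate, one application of It\^o's formula, a separation argument in $\R^n$ and a localization. It uses no variational equation, no derivative of the robust cost, and no estimate on how the adjoint processes vary with the parameter. The statement needs one correction: in the pointwise inequality, each model must be weighted by the likelihood of the observations. A two-model example shows that the inequality is false without this weight. The weight cancels, and the original statement is recovered, when the law of the observation under the optimal control does not depend on the parameter.

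\medskip
\noindent{\bf Key words:} Maximum principle, model uncertainty, partial observation, forward-backward stochastic differential equation, regime switching

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 60H10, 49K35.

\section{Introduction}

We work in the model of Hao, Wen and Xiong \cite{HWX}. Fix $T>0$. A complete probability space $(\Omega,\sF,\PP)$ carries a two-dimensional Brownian motion $(W,G)$ and an independent Markov chain $\alpha$ with states $1,\dots,I$ and jump rates $\lambda_{ij}$. Write $\mathbb F=\{\sF_t\}$ and $\mathbb G=\{\cG_t\}$ for the augmented filtrations of $(W,G,\alpha)$ and of $G$. For $i\ne j$, put $\lambda_{ij}(t)=\lambda_{ij}\ind_{\{\alpha(t-)=i\}}$. Let $M_{ij}(t)$ be the number of jumps of $\alpha$ from $i$ to $j$ up to time $t$, minus $\int_0^t\lambda_{ij}(s)ds$. For $K=(K_{ij})_{i\neq j}$, set
\[
K\bullet dM=\sum_{i\ne j}K_{ij}\,dM_{ij},\qquad \kappa_t(K)=\sum_{i\ne j}K_{ij}\lambda_{ij}(t).
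\]
The uncertain parameter $\theta$ ranges over a metric space $(\Theta,d)$, and $\cQ$ is a set of Borel probability measures on $\Theta$. The control domain $V\subset\R^l$ is nonempty and convex. The controller observes only $G$.

\begin{definition}
The set $\Vad$ of admissible controls consists of the $V$-valued, $\mathbb G$-predictable processes $v$ with $\sup_{t\le T}\E|v(t)|^4<\infty$.
\end{definition}

A measurable $\mathbb G$-adapted process agrees $dt\times d\PP$-a.e.\ with a predictable one, so this is the class used in \cite{HWX}. Given $\theta$ and $v$, the scalar state equations for $(X,Y,Z,\bar Z,K)=(X^v_\theta,Y^v_\theta,Z^v_\theta,\bar Z^v_\theta,K^v_\theta)$ are
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=b_\theta(t,X,v,\alpha)dt+\sigma_\theta(t,X,v,\alpha)dW+\bar\sigma_\theta(t,X,v,\alpha)d\oW^v_\theta+\beta_\theta(t,X,v,\alpha)\bullet dM,\\
dY&=-f_\theta(t,X,Y,Z,\bar Z,\kappa_t(K),v,\alpha)dt+Z\,dW+\bar Z\,dG+K\bullet dM,\\
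X(0)&=x_0,\qquad Y(T)=\Phi_\theta(X(T),\alpha(T)),
\end{aligned}\right.
\end{equation}
where $\oW^v_\theta(t)=G(t)-\int_0^th_\theta(s,X,\alpha)ds$. Throughout, c\`adl\`ag processes inside integrands are evaluated at $t-$. Define $R^v_\theta$ and the probability $\oP^v_\theta$ by
\begin{equation}\label{density}
dR^v_\theta=R^v_\theta\,h_\theta(t,X^v_\theta,\alpha)\,dG,\qquad R^v_\theta(0)=1,\qquad d\oP^v_\theta=R^v_\theta(T)\,d\PP .
\end{equation}
The cost in model $\theta$ and the robust cost are
\[
J_\theta(v)=\E^{\oP^v_\theta}\big[\Psi_\theta(X^v_\theta(T))+\Lambda_\theta(Y^v_\theta(0))\big],\qquad
J(v)=\sup_{Q\in\cQ}\int_\Theta J_\theta(v)\,Q(d\theta).
\]
We write $\cQ^v$ for the set of $Q\in\cQ$ that attain this supremum.

\medskip
{\bf Problem (PRUC).} Minimize $J$ over $\Vad$.

\subsection{Motivation}

Let $\hv$ be optimal. Write $\oE_\theta$ for the expectation under $\oP^{\hv}_\theta$, and $\Pi_\theta(t)$ for the $v$-gradient of the Hamiltonian of model $\theta$ along the optimal trajectory; see \eqref{Pi}. The main result of \cite{HWX}, Theorem 4.8 there, asserts that some $\oQ\in\cQ^{\hv}$ satisfies, for almost every $(t,\omega)$,
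\begin{equation}\label{printed}
\int_\Theta\oE_\theta\big[\langle\Pi_\theta(t),a-\hv(t)\rangle\,\big|\,\cG_t\big]\,\oQ(d\theta)\ge0,\qquad a\in V.
\end{equation}
There are two reasons to return to this result. The first is the length of its proof, which rests on ten preparatory results about the state, variational and adjoint equations. The second is the following example.

\begin{example}\label{ex}
A controller observes a Brownian motion with unknown drift $\theta=\pm1$ and tries to estimate the drift. Let $\Theta=\{-1,1\}$ and $V=[-1,1]$, and let $\cQ$ be the set of all probabilities on $\Theta$. Take
\[
h_\theta=\theta,\qquad b_\theta=\tfrac12(v-\theta)^2,\qquad \Psi_\theta(x)=x,\qquad x_0=0,
\]
and let all other coefficients vanish. Then $J(v)=\max_{\theta}\frac12\E^{\oP^v_\theta}\int_0^T(v(t)-\theta)^2dt$. In Section \ref{sec:ex} we show that $\hv(t)=\tanh G(t)$ is optimal, whereas \eqref{printed} would force this process to be constant.
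\end{example}

So \eqref{printed} cannot be proved as it stands. It averages the models with fixed weights, although the observations make some models more likely than others. The correct inequality is
\begin{equation}\label{correct}
\int_\Theta\rho_\theta(t)\,\oE_\theta\big[\langle\Pi_\theta(t),a-\hv(t)\rangle\,\big|\,\cG_t\big]\,\oQ(d\theta)\ge0,\qquad a\in V,
\end{equation}
where $\rho_\theta(t)=\E[R^{\hv}_\theta(t)\mid\cG_t]$ is the likelihood of the observations in model $\theta$.

\subsection{Literature Review}

For a single model, the maximum principle for forward-backward systems with a convex control domain is due to Peng \cite{Peng}. Partial observation with correlated noises was treated by Tang \cite{Tang}, and for forward-backward systems by Wang, Wu and Xiong \cite{WWX}. Meng, Shi and Tang \cite[Lemma 3.1]{MST} revisited the latter problem without variational equations, by expressing the difference of two costs exactly through the adjoint processes. Increment formulas of this kind go back to Rozonoer \cite{Roz}. Our identity \eqref{identity} is the formula of \cite{MST}, adapted to regime switching.

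Deterministic minimax control with an unknown parameter was studied by Vinter \cite{Vinter}. The robust cost $J$ comes from Hu and Wang \cite{HW}, who considered fully observed Brownian systems; see also Hu and Ji \cite{HJ}. Hu and Wang prove that the variational equations approximate the state uniformly in $\theta$, differentiate $J$ by a weak convergence argument, apply Sion's minimax theorem, and then establish enough regularity of the Hamiltonian in $\theta$ to use Fubini's theorem. This scheme is followed in \cite{HWX}. It has also been carried over to quadratic backward equations \cite{HWZ} and to mean-field systems with jumps \cite{MF}.

We borrow three further classical ideas. Linearizing inside a supremum, while leaving the supremum in place, is the basic device of convex composite optimization; see Burke \cite{Burke}. The separation and compactness step in Theorem \ref{th:vi} is the usual proof of a minimax theorem of Fan's type \cite{Fan}. The construction of jointly measurable densities by martingale convergence is Doob's; see \cite[Chapter V]{DM}.

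\subsection{The Contribution of This Paper}

All results are proved under Assumption \ref{ass} below, which is implied by Assumptions 3 and 4 of \cite{HWX}.

\begin{itemize}
\item[(i)] We prove the maximum principle \eqref{correct}, with the adjoint equations and the Hamiltonian of \cite{HWX} (Theorem \ref{th:main}). We also obtain, unchanged, the integrated inequality from which \cite{HWX} deduces \eqref{printed}. Inequality \eqref{printed} itself follows when the law of $G$ under $\oP^{\hv}_\theta$ does not depend on $\theta$. In general it is false (Section \ref{sec:ex}).

\item[(ii)] The proof is organized around one estimate, uniform in $\theta$, for admissible perturbations with $|u|\le1$:
\[
\Big|J_\theta(\hv+u)-J_\theta(\hv)-\oE_\theta\int_0^T\langle\Pi_\theta,u\rangle dt\Big|\le C\|u\|_\infty^{3/2}.
\]
It replaces the three variational equations and their convergence \cite[Lemmas 4.1 and 4.3]{HWX}. It also exhibits the linear term as a uniform limit of continuous functions of $\theta$. This makes it unnecessary to compare variational or adjoint processes for different parameters, or to use partitions of unity \cite[Lemmas 4.2, 4.6 and 4.7]{HWX}.

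\item[(iii)] We never differentiate $J$. A single separation argument on the whole of $\cQ$ gives both the variational inequality and the fact that $\oQ\in\cQ^{\hv}$. It replaces \cite[Theorems 4.4 and 4.5]{HWX}.
\end{itemize}

No result of \cite{HWX} is used. Section \ref{sec:pre} recalls the standard estimates for Lipschitz equations. Section \ref{sec:eq} contains the stability estimate, and Section \ref{sec:mp} the maximum principle. Example \ref{ex} is solved in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We collect the noises into one vector $N=(W,G,(M_{ij})_{i\ne j})$. For vectors $\zeta=(z,\bar z,(k_{ij})_{i\ne j})$ and $\zeta'$ of the same size, put
\[
\zeta\,dN=z\,dW+\bar z\,dG+k\bullet dM,\qquad
\zeta\star\zeta'=zz'+\bar z\bar z'+\sum_{i\ne j}k_{ij}k'_{ij}\lambda_{ij}(t),\qquad |\zeta|_\star=(\zeta\star\zeta)^{1/2}.
\]
The predictable covariation of $\int\zeta\,dN$ and $\int\zeta'dN$ is $\int\zeta\star\zeta'\,dt$. Since the jump rates are bounded, $|\kappa_t(k)|\le C|\zeta|_\star$ and $|\zeta|_\star\le C|\zeta|$. We write
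\[
\psi^*=\sup_{t\le T}|\psi(t)|,\qquad \|\xi\|_p=(\E|\xi|^p)^{1/p},\qquad
\|\zeta\|_{\cH}^2=\E\int_0^T|\zeta|_\star^2\,dt,\qquad \|u\|_\infty=\sup_{t,\omega}|u(t,\omega)|.
\]
The norms $\|\cdot\|_p$ and $\|\cdot\|_\cH$ always refer to $\PP$.

\subsection{Lipschitz Equations with Regime Switching}

In the next two lemmas the coefficients are predictable in $(t,\omega)$. The constant $C$ depends only on $T$, the jump rates, the Lipschitz constant and $p$.

\begin{lemma}\label{le:sde}
Let $p\ge2$, let $\xi$ be $\sF_0$-measurable, and let $a(t,x)$ and $c(t,x)$ be uniformly Lipschitz in $x\in\R$. If the right-hand side below is finite, then $dX=a(t,X)dt+c(t,X)dN$, $X(0)=\xi$, has a unique c\`adl\`ag adapted solution, and
\[
\|X^*\|_p^p\le C\,\E\Big[|\xi|^p+\int_0^T\big(|a(t,0)|^p+|c(t,0)|^p\big)dt\Big].
\]
\end{lemma}

This is the usual consequence, by Picard iteration and Gronwall's lemma, of Kunita's inequality \cite{Kunita}: $\E\sup_{s\le t}|m(s)|^p\le C\,\E\int_0^t|\zeta|^pds$ for $m=\int\zeta\,dN$. That inequality is usually stated for Poisson noise. It holds for $N$ because, by It\^o's formula and the boundedness of the rates, the drift of $|m|^p$ is at most $C(|m|^p+|\zeta|^p)$. One then applies localization, Gronwall's lemma and Doob's inequality.

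\begin{lemma}[{\cite[Example 2.1(2), Proposition 3.2 and (3.6)]{Becherer}}]\label{le:bsde}
Let $\xi$ be $\sF_T$-measurable, and let $g(t,y,\zeta)$ be uniformly Lipschitz with respect to $|y|+|\zeta|_\star$. If the right-hand side below is finite, then $dY=-g(t,Y,\bZ)dt+\bZ\,dN$, $Y(T)=\xi$, has a unique solution with $\|Y^*\|_2+\|\bZ\|_\cH<\infty$, and
\[
\|Y^*\|_2^2+\|\bZ\|_\cH^2\le C\,\E\Big[|\xi|^2+\int_0^T|g(t,0,0)|^2dt\Big].
\]
\end{lemma}

In \cite{Becherer}, $\sF_0$ is trivial. If $\alpha(0)$ is random, apply the result conditionally on each of its finitely many values.

\section{The Problem under the Reference Probability}\label{sec:eq}

By a \emph{coefficient} we mean any of the real Borel functions $b_\theta,\sigma_\theta,\bar\sigma_\theta,\beta_{\theta,ij},h_\theta,f_\theta,\Phi_\theta,\Psi_\theta,\Lambda_\theta$. Gradients in $v$ are taken in the linear span of $V-V$, the only component that enters \eqref{printed} or \eqref{correct}.

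\begin{assumption}\label{ass}
There are $L>0$ and $v_0\in V$ such that the following hold, uniformly in $\theta$, in $t$ and in the state of the chain.
\begin{itemize}
\item[(i)] Each coefficient is differentiable in those of the variables $(x,y,z,\bar z,k,v)$ on which it depends, with an $L$-Lipschitz derivative. Its value at $(0,0,0,0,0,v_0)$ is bounded by $L$.
\item[(ii)] The functions $h_\theta$ and $\bar\sigma_\theta$, the derivatives of $b_\theta,\sigma_\theta,\bar\sigma_\theta,\beta_{\theta,ij},h_\theta,\Lambda_\theta$, and the derivatives of $f_\theta$ in $(y,z,\bar z,k)$ are bounded by $L$. Moreover,
\[
|\pa_xf_\theta|+|\pa_vf_\theta|\le L(1+|x|+|v|),\qquad |\pa_x\Phi_\theta|+|\pa_x\Psi_\theta|\le L(1+|x|).
\]
\item[(iii)] Each coefficient $\phi$ satisfies $|\phi_\theta-\phi_{\theta'}|\le L\,d(\theta,\theta')$.
\item[(iv)] $\cQ$ is nonempty, convex and weakly compact.
\end{itemize}
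\end{assumption}

Put $\Sigma_\theta=(\sigma_\theta,\bar\sigma_\theta,\beta_\theta)$ and $\bZ=(Z,\bar Z,K)$. Substituting the definition of $\oW^v_\theta$ turns \eqref{state} into
\begin{equation}\label{stateP}
dX=(b_\theta-\bar\sigma_\theta h_\theta)dt+\Sigma_\theta\,dN,\qquad dY=-f_\theta\,dt+\bZ\,dN,
\end{equation}
with the same boundary conditions. Also, $J_\theta(v)=\E[R(T)\Psi_\theta(X(T))+\Lambda_\theta(Y(0))]$, because $\oP^v_\theta=\PP$ on $\sF_0$.

Fix $\hv\in\Vad$, for the moment arbitrary. We shall only need the perturbations in
\[
\cU=\{u:\ \hv+u\in\Vad,\ \|u\|_\infty\le1\},
\]
a convex set that contains $0$. From now on, $C$ may depend on the data, on $\hv$ and on the exponent $p$, but never on $\theta\in\Theta$ or $u\in\cU$.

Consider two pairs $(\theta,u)$ and $(\theta',u')$ in $\Theta\times\cU$, with controls $v=\hv+u$ and $v'=\hv+u'$. Unprimed letters denote processes and coefficients evaluated along the first solution, and primed letters those along the second. The symbol $\Delta$ means ``primed minus unprimed''. For example, $\Psi=\Psi_\theta(X(T))$ and $\Delta\Psi=\Psi_{\theta'}(X'(T))-\Psi_\theta(X(T))$. Set
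\[
\Gamma=R'/R,\qquad \delta=d(\theta,\theta')+\|u'-u\|_\infty .
\]

\begin{lemma}\label{le:stab}
Under Assumption \ref{ass}, equations \eqref{stateP} and \eqref{density} are uniquely solvable, and for every $p\ge2$,
\begin{gather}
\|X^*\|_4+\|R^*\|_p+\|Y^*\|_2+\|\bZ\|_\cH+|J_\theta(v)|\le C,\label{bound}\\
\|(\Delta X)^*\|_p+\|(\Gamma-1)^*\|_p+\|(\Delta Y)^*\|_2+\|\Delta\bZ\|_\cH+|J_{\theta'}(v')-J_\theta(v)|\le C\delta.\label{stab}
\end{gather}
In particular, $\theta\mapsto J_\theta(v)$ is bounded and continuous.
\end{lemma}

\begin{proof}
As $\bar\sigma$ and $h$ are bounded, $b-\bar\sigma h$ and $\Sigma$ are Lipschitz in $(x,v,\theta)$. Lemma \ref{le:sde} gives $X$ and the positive martingale $R$, with their bounds. The quantities $|\Phi_\theta|$, $|\Psi_\theta|$ and $|f_\theta(t,x,0,0,0,0,v,i)|$ are at most $C(1+|x|^2+|v|^2)$. Hence Lemma \ref{le:bsde} gives $(Y,\bZ)$, and \eqref{bound} follows.

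The difference $\Delta X$ starts at $0$. It solves an equation whose coefficients are
\[
x\longmapsto\phi_{\theta'}(t,X+x,v',\alpha)-\phi_\theta(t,X,v,\alpha),\qquad \phi=b-\bar\sigma h,\ \Sigma .
\]
These are Lipschitz, and bounded by $C\delta$ at $x=0$. So $\|(\Delta X)^*\|_p\le C\delta$ for every $p$. Next, It\^o's formula gives
\begin{equation}\label{Gamma}
d\Gamma=\Gamma\,\Delta h\,(dG-h\,dt),\qquad\Gamma(0)=1.
\end{equation}
Since $|\Delta h|\le2L$ and $|\Delta h|\le L(|\Delta X|+\delta)$, Lemma \ref{le:sde} applied to $\Gamma-1$ yields $\|(\Gamma-1)^*\|_p\le C\delta$.

In the same way, $(\Delta Y,\Delta\bZ)$ solves a Lipschitz backward equation with terminal value $\Delta\Phi$. Its generator at the origin is bounded by $C(1+X^*+(X')^*+|\hv|)((\Delta X)^*+\delta)$. The same bound, without $|\hv|$, holds for $|\Delta\Phi|$ and $|\Delta\Psi|$. By the Cauchy--Schwarz inequality these quantities have $L^2$ norms at most $C\delta$. Lemma \ref{le:bsde} then gives the bounds on $\Delta Y$ and $\Delta\bZ$, and hence $\|\Delta\Lambda\|_2\le C\delta$. Finally,
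\begin{equation}\label{dJ}
J_{\theta'}(v')-J_\theta(v)=\E\big[R(T)\{(\Gamma(T)-1)\Psi+\Gamma(T)\Delta\Psi+\Delta\Lambda\}\big].
\end{equation}
Since $R\Gamma=R'$, H\"older's inequality bounds the absolute value of this by $C\delta$.
\end{proof}

\section{Maximum Principle}\label{sec:mp}

\subsection{Adjoint Equations and Expansion of the Cost}

Fix $\theta$, and omit it from the notation where no confusion can arise. All unprimed processes, coefficients and derivatives are now evaluated along the solution for $(\theta,\hv)$. Write $\oP=\oP^{\hv}_\theta$, $\oE=\oE_\theta$, $\oW=\oW^{\hv}_\theta$ and $\oN=(W,\oW,(M_{ij})_{i\ne j})$. The density $R$ has zero covariation with $W$ and with each $M_{ij}$. By Girsanov's theorem, $\oN$ is a $\oP$-local martingale, and its predictable covariations are still given by $\star$.

Let $\nabla f=(\pa_zf,\pa_{\bar z}f,(\pa_kf)_{i\ne j})$, so that $\nabla f\star\bZ=\pa_zf\,Z+\pa_{\bar z}f\,\bar Z+\pa_kf\,\kappa_t(K)$. With $\bq^A=(q^A,\bar q^A,k^A)$ and $\bq^B=(q^B,\bar q^B,k^B)$, the adjoint equations of \cite{HWX} read
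\begin{equation}\label{adj}
\left\{\begin{aligned}
dp^A&=\bq^A\,d\oN,\\
dp^F&=p^F\big(\pa_yf\,dt+\nabla f\,d\oN-h\,d\oW\big),\\
dp^B&=-\big\{(\pa_xb-\bar\sigma\pa_xh)p^B+\pa_x\Sigma\star\bq^B+\pa_xh\,\bar q^A-\pa_xf\,p^F\big\}dt+\bq^B\,d\oN,\\
p^A(T)&=\Psi,\qquad p^F(0)=-\pa_y\Lambda,\qquad p^B(T)=\pa_x\Psi-\pa_x\Phi\,p^F(T).
\end{aligned}\right.
\end{equation}
We solve them in this order under $\PP$, writing $d\oW=dG-h\,dt$. Each is linear, with bounded coefficients in front of its own unknowns. The value $p^F(0)$ is bounded, $\Psi$ is bounded in $L^2$, and $\pa_x\Psi,\pa_x\Phi,\pa_xf,\pa_vf$ are bounded in $L^4$. So Lemmas \ref{le:sde} and \ref{le:bsde} give unique solutions, and for every $p\geq 2$,
\begin{equation}\label{adjbound}
\|(p^F)^*\|_p+\|(p^A)^*\|_2+\|(p^B)^*\|_2+\|\bq^A\|_\cH+\|\bq^B\|_\cH\le C.
\end{equation}
The Hamiltonian is $H_\theta=b_\theta p^B+\Sigma_\theta\star\bq^B+h_\theta\bar q^A-(f_\theta-h_\theta\bar z)p^F$. Its $v$-gradient along the trajectory is
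\begin{equation}\label{Pi}
\Pi_\theta=\pa_vH_\theta=p^B\pa_vb+\bq^B\star\pa_v\Sigma-p^F\pa_vf,\qquad\text{with}\quad\E\int_0^T|\Pi_\theta|^2dt\le C.
\end{equation}
Define the linear functional
\[
\ell_\theta(u)=\oE_\theta\int_0^T\langle\Pi_\theta(t),u(t)\rangle dt=\E\int_0^TR^{\hv}_\theta(t)\langle\Pi_\theta(t),u(t)\rangle dt .
\]

\begin{lemma}\label{le:exp}
Under Assumption \ref{ass}, for all $\theta\in\Theta$ and $u\in\cU$,
\begin{equation}\label{exp}
|J_\theta(\hv+u)-J_\theta(\hv)-\ell_\theta(u)|\le C\|u\|_\infty^{3/2}.
\end{equation}
Consequently, $\theta\mapsto\ell_\theta(u)$ is bounded and continuous for each $u\in\cU$.
\end{lemma}

\begin{proof}
Let primes refer to $(\theta,\hv+u)$, so that $\delta=\|u\|_\infty\le1$. For a coefficient $\phi$, let $r_\phi$ be $\Delta\phi$ minus its first-order Taylor term at the unprimed point. For instance,
\[
r_b=\Delta b-\pa_xb\,\Delta X-\langle\pa_vb,u\rangle,\qquad
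r_f=\Delta f-\pa_xf\,\Delta X-\pa_yf\,\Delta Y-\nabla f\star\Delta\bZ-\langle\pa_vf,u\rangle .
\]

\emph{Step 1 (an exact identity).} By \eqref{stateP} and \eqref{Gamma},
\[
d\Gamma=\Gamma\Delta h\,d\oW,\quad
d\Delta X=(\Delta b-\bar\sigma'\Delta h)dt+\Delta\Sigma\,d\oN,\quad
d\Delta Y=(h\Delta\bar Z-\Delta f)dt+\Delta\bZ\,d\oN .
\]
Apply It\^o's formula under $\oP$ to
\[
U=p^A(\Gamma-1)+p^B\Delta X+p^F\Delta Y .
\]
The drifts of the three summands are, in order,
\begin{align*}
&\bar q^A\pa_xh\,\Delta X+\bar q^A\big(r_h+(\Gamma-1)\Delta h\big),\\
&(p^F\pa_xf-\bar q^A\pa_xh)\Delta X+\langle p^B\pa_vb+\bq^B\star\pa_v\Sigma,u\rangle
 +p^B(r_b-\bar\sigma r_h-\Delta\bar\sigma\Delta h)+\bq^B\star r_\Sigma,\\
&-p^F\pa_xf\,\Delta X-\langle p^F\pa_vf,u\rangle-p^Fr_f .
\end{align*}
The terms linear in $\Delta X$ cancel. Hence $U-\int_0^\cdot(\langle\Pi_\theta,u\rangle+D)dt$ is a $\oP$-local martingale, where
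\[
D=\bar q^A\big(r_h+(\Gamma-1)\Delta h\big)+p^B(r_b-\bar\sigma r_h-\Delta\bar\sigma\Delta h)+\bq^B\star r_\Sigma-p^Fr_f .
\]
In each summand of $U$, the supremum of one factor is in $L^2(\PP)$ and that of the other is in every $L^p(\PP)$. Since $R(T)$ has all moments, $\oE[U^*]<\infty$. Also $\oE\int_0^T(|\Pi_\theta|+|D|)dt<\infty$, by \eqref{Pi} and the bound in Step 2. So the local martingale is a martingale.

The boundary conditions in \eqref{adj} give
\[
U(T)-U(0)=(\Gamma(T)-1)\Psi+\pa_x\Psi\,\Delta X(T)+p^F(T)r_\Phi+\pa_y\Lambda\,\Delta Y(0).
\]
Take expectations and compare with \eqref{dJ}. With $B=(\Gamma(T)-1)\Delta\Psi+r_\Psi-p^F(T)r_\Phi+r_\Lambda$, we obtain
\begin{equation}\label{identity}
J_\theta(\hv+u)-J_\theta(\hv)-\ell_\theta(u)=\oE\Big[B+\int_0^TD\,dt\Big].
\end{equation}

\emph{Step 2 (the remainder).} Put $\eta=\delta+(\Delta X)^*+(\Gamma-1)^*$ and $w=|\Delta Y|+|\Delta\bZ|_\star$. By \eqref{stab},
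\[
\|\eta\|_p\le C\delta\quad\text{for every }p\ge2,\qquad \E\int_0^Tw^2dt\le C\delta^2 .
\]
Assumption \ref{ass} gives $|r_\phi|\le C\eta^2$ for $\phi=b,\Sigma,h,\Phi,\Psi$. It also gives $|\Delta h|+|\Delta\bar\sigma|\le C\eta$ and $|r_\Lambda|\le C|\Delta Y(0)|^2$.

For $f$, move the variables $(y,z,\bar z,k)$ first. The derivative in these variables is both bounded and Lipschitz, so the Taylor error is at most $C\min(w,w^2)\le Cw^{3/2}$. Then move $(x,v)$. Along this second segment, $(\pa_xf,\pa_vf)$ stays within $C(w+\eta)$ of its unprimed value. Therefore
\[
|r_f|\le C(w^{3/2}+\eta w+\eta^2).
\]
Altogether,
\[
|B|+\int_0^T|D|dt\le C\Big\{\eta^2\,\Xi+(p^F)^*\int_0^T(w^{3/2}+\eta w)dt+|\Delta Y(0)|^2\Big\},
\]
where
\[
\Xi=1+|X(T)|+|X'(T)|+(p^F)^*+\int_0^T\big(|\bar q^A|+|p^B|+|\bq^B|_\star\big)dt .
\]
Let $S=R(T)(p^F)^*$. By \eqref{bound} and \eqref{adjbound}, $\|\Xi\|_2+\|S\|_4\le C$. H\"older's inequality gives
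\begin{align*}
\oE[\eta^2\Xi]&\le\|R(T)\|_4\,\|\eta\|_8^2\,\|\Xi\|_2\le C\delta^2,\\
\oE\Big[(p^F)^*\int_0^Tw^{3/2}dt\Big]&\le C\|S\|_4\Big(\E\int_0^Tw^2dt\Big)^{3/4}\le C\delta^{3/2},\\
\oE\Big[(p^F)^*\eta\int_0^Tw\,dt\Big]&\le C\|S\|_4\,\|\eta\|_4\Big(\E\int_0^Tw^2dt\Big)^{1/2}\le C\delta^2 .
\end{align*}
Finally, $\oE|\Delta Y(0)|^2=\E|\Delta Y(0)|^2\le C\delta^2$. This proves \eqref{exp}.

Now apply \eqref{exp} to $\eps u$ with $0<\eps\le1$. It shows that $\eps^{-1}(J_\theta(\hv+\eps u)-J_\theta(\hv))\to\ell_\theta(u)$ uniformly in $\theta$ as $\eps\downarrow0$. These quotients are bounded and continuous in $\theta$ by Lemma \ref{le:stab}, and hence so is their limit.
\end{proof}

\subsection{Variational Inequality}

\begin{theorem}\label{th:vi}
Let Assumption \ref{ass} hold, and let $\hv$ be optimal. Then there is $\oQ\in\cQ^{\hv}$ such that
\begin{equation}\label{vi}
\int_\Theta\ell_\theta(u)\,\oQ(d\theta)\ge0\qquad\text{for all }u\in\cU .
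\end{equation}
\end{theorem}

\begin{proof}
For $u\in\cU$ and $Q\in\cQ$, set
\[
F(u,Q)=\int_\Theta\big(J_\theta(\hv)+\ell_\theta(u)\big)Q(d\theta)-J(\hv).
\]
This function is affine in each variable, and it is weakly continuous in $Q$ by Lemmas \ref{le:stab} and \ref{le:exp}. Since $F(0,Q)\le0$, we have $F(\eps u,Q)\le\eps F(u,Q)$ for $0<\eps\le1$. Optimality and \eqref{exp} give
\[
0\le J(\hv+\eps u)-J(\hv)\le\max_{Q\in\cQ}F(\eps u,Q)+C\eps^{3/2}\le\eps\max_{Q\in\cQ}F(u,Q)+C\eps^{3/2}.
\]
Divide by $\eps$ and let $\eps\downarrow0$:
\begin{equation}\label{max}
\max_{Q\in\cQ}F(u,Q)\ge0\qquad\text{for every }u\in\cU .
\end{equation}

The closed sets $\{Q\in\cQ:F(u,Q)\ge0\}$, $u\in\cU$, have the finite intersection property. Otherwise, for some $u_1,\dots,u_n$, the compact convex set $\{(F(u_m,Q))_{m\le n}:Q\in\cQ\}\subset\R^n$ would miss $[0,\infty)^n$. Strict separation would give $c_m\ge0$ with $\sum_m c_m=1$ such that
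\[
F\Big(\sum_mc_mu_m,Q\Big)=\sum_mc_mF(u_m,Q)<0\qquad\text{for all }Q\in\cQ,
\]
contrary to \eqref{max}. By compactness, some $\oQ\in\cQ$ satisfies $F(u,\oQ)\ge0$ for all $u\in\cU$. Taking $u=0$ gives $F(0,\oQ)=0$, that is, $\oQ\in\cQ^{\hv}$. Then $F(u,\oQ)\ge0$ is exactly \eqref{vi}.
\end{proof}

\subsection{The Stochastic Maximum Principle}

Let $\cP$ be the $\mathbb G$-predictable $\sigma$-field, and let $\mu=dt\times d\PP$. As usual, for a $\mu$-integrable process $\psi$ we choose the predictable version of $\E[\psi(t)\mid\cG_t]$, namely the conditional expectation of $\psi$ given $\cP$ under $\mu$. By Bayes' formula,
\begin{equation}\label{g}
g_\theta(t):=\E\big[R^{\hv}_\theta(t)\Pi_\theta(t)\,\big|\,\cG_t\big]=\rho_\theta(t)\,\oE_\theta[\Pi_\theta(t)\mid\cG_t],\qquad
\rho_\theta(t)=\E[R^{\hv}_\theta(t)\mid\cG_t]>0 .
\end{equation}
Each $\oP^{\hv}_\theta$ is equivalent to $\PP$, so ``$\mu$-a.e.'' and ``$dt\times d\oP^{\hv}_\theta$-a.e.'' mean the same thing.

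\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold, and let $\hv$ be optimal for Problem (PRUC). Then $g_\theta(t)$ has a $\mathscr B(\Theta)\otimes\cP$-measurable version, and there is $\oQ\in\cQ^{\hv}$ with the following properties.
\begin{itemize}
\item[\rm(a)] With this version, for $\mu$-almost every $(t,\omega)$ and all $a\in V$,
\[
\int_\Theta\rho_\theta(t)\,\oE_\theta\big[\langle\pa_vH_\theta(t),a-\hv(t)\rangle\,\big|\,\cG_t\big]\,\oQ(d\theta)\ge0 .
\]
\item[\rm(b)] For every $v\in\Vad$,
\[
\int_\Theta\oE_\theta\Big[\int_0^T\langle\pa_vH_\theta(t),v(t)-\hv(t)\rangle dt\Big]\oQ(d\theta)\ge0 .
\]
\item[\rm(c)] If the law of $G$ under $\oP^{\hv}_\theta$ is the same for $\oQ$-almost all $\theta$, then {\rm(a)} holds without the factor $\rho_\theta(t)$. That is, \eqref{printed} holds.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\oQ$ from Theorem \ref{th:vi}. By \eqref{bound}, \eqref{Pi} and H\"older's inequality, the $g_\theta$ are bounded in $L^{4/3}(\mu)$, uniformly in $\theta$. Put $\gamma_\theta=g_\theta/(1+|\hv|)$. For $a\in V$ and $A\in\cP$, convexity of $V$ gives
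\begin{equation}\label{test}
u:=\frac{\ind_A\,(a-\hv)}{(1+|a|)(1+|\hv|)}\in\cU,\qquad\text{and}\qquad
(1+|a|)\,\ell_\theta(u)=\int_A\langle\gamma_\theta,a-\hv\rangle\,d\mu .
\end{equation}

\emph{Step 1 (measurability).} By Lemma \ref{le:exp}, the last integral is continuous in $\theta$. Subtract the integrals for two points of $V$, and recall that $\gamma_\theta$ takes values in the span of $V-V$. It follows that $\theta\mapsto\int_A\gamma_\theta\,d\mu$ is continuous for each $A\in\cP$.

Up to $\mu$-null sets, $\cP$ is countably generated, so it is generated by a refining sequence of finite partitions. Let $\gamma^n_\theta$ equal the $\mu$-average of $\gamma_\theta$ on each cell of the $n$th partition, and $0$ on null cells. Then $\gamma^n$ is $\mathscr B(\Theta)\otimes\cP$-measurable. By martingale convergence, $\gamma^n_\theta\to\gamma_\theta$ $\mu$-a.e.\ for each $\theta$. The limit of $\gamma^n$, set to $0$ where it does not exist, is a jointly measurable version of $\gamma$. Multiplying it by $1+|\hv|$ gives one of $g$.

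\emph{Step 2 (localization).} Let $\bar g=\int_\Theta g_\theta\,\oQ(d\theta)$. By Fubini's theorem, $\bar g$ is defined $\mu$-a.e.\ and does not depend on the jointly measurable version. By \eqref{vi}, \eqref{test} and Fubini's theorem,
\[
\int_A\frac{\langle\bar g,a-\hv\rangle}{1+|\hv|}\,d\mu\ge0\qquad\text{for all }A\in\cP,\ a\in V .
\]
So $\langle\bar g,a-\hv\rangle\ge0$ $\mu$-a.e.\ for each $a$. One null set serves for a countable dense subset of $V$, and then by continuity for all of $V$. In view of \eqref{g}, this is (a).

For (b), put $a=v(t,\omega)$ in (a) and integrate against $\mu$. Fubini's theorem applies because $v-\hv\in L^4(\mu)$. For (c), note that $\rho_\theta(t)$ is the density of $\oP^{\hv}_\theta$ with respect to $\PP$ on $\cG_t$. Under the hypothesis of (c) it is one and the same positive process for $\oQ$-almost all $\theta$, and we divide (a) by it.
\end{proof}

\begin{remark}
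Part (b) is the inequality reached in the proof of \cite[Theorem 4.8]{HWX} just before Fubini's theorem is invoked. There, $\oE_\theta$ is next moved outside the integral over $\theta$, although it depends on $\theta$. The exchange has to be made under the common measure $\PP$, and this produces the factor $\rho_\theta(t)$. The measure $\rho_\theta(t)\oQ(d\theta)$ is the unnormalized posterior of the worst-case prior, as in Bayesian adaptive control \cite{KZ}. The hypothesis of (c) holds, for example, if $h_\theta$ depends on neither $\theta$ nor $x$, or if $\oQ$ is a point mass.
\end{remark}

\section{A Drift Estimation Problem}\label{sec:ex}

We now solve Example \ref{ex}, with $d(\theta,\theta')=|\theta-\theta'|$. Since $V$ is compact, the data satisfy Assumption \ref{ass}, and also Assumptions 3 and 4 of \cite{HWX}. For every control, $R^v_\theta(t)=e^{\theta G(t)-t/2}$. Hence
\[
J_\theta(v)=\frac12\,\E\int_0^Te^{\theta G(t)-t/2}\,(v(t)-\theta)^2dt .
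\]
Averaging over $\theta=\pm1$ and completing the square gives
\[
\frac{J_1(v)+J_{-1}(v)}2=\frac12\,\E\int_0^Te^{-t/2}\cosh G(t)\,\Big[\big(v(t)-\tanh G(t)\big)^2+1-\tanh^2G(t)\Big]dt .
\]
This average is minimized by the admissible control $\hv(t)=\tanh G(t)$. The symmetry $G\mapsto-G$ shows that $J_1(\hv)=J_{-1}(\hv)$. Therefore, for all $v\in\Vad$,
\[
J(v)\ge\tfrac12\big(J_1(v)+J_{-1}(v)\big)\ge\tfrac12\big(J_1(\hv)+J_{-1}(\hv)\big)=J(\hv),
\]
so $\hv$ is optimal.

The adjoint equations \eqref{adj} give $p^F=0$, $p^B=1$ and $\bq^B=0$. Thus $\Pi_\theta(t)=\tanh G(t)-\theta$, which is $\cG_t$-measurable. Let $\oQ$ be any probability on $\Theta$, and let $m$ be its mean. Then \eqref{printed} becomes
\[
\big(\tanh G(t)-m\big)\big(a-\tanh G(t)\big)\ge0,\qquad a\in[-1,1].
\]
Taking $a=1$ and $a=-1$ forces $\tanh G(t)=m$. This event has probability zero for every $t>0$. So \emph{no} $\oQ$ satisfies \eqref{printed}.

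In contrast, here $\rho_\theta(t)=e^{\theta G(t)-t/2}$, and the uniform prior $\oQ\in\cQ^{\hv}$ gives
\[
\int_\Theta\rho_\theta(t)\Pi_\theta(t)\,\oQ(d\theta)=e^{-t/2}\big(\cosh G(t)\tanh G(t)-\sinh G(t)\big)=0,
\]
in agreement with Theorem \ref{th:main}(a).

\section{Conclusions}\label{sec:con}

Under Assumption \ref{ass}, the necessary maximum principle for Problem (PRUC) follows from a first-order expansion of each single-model cost whose error is uniform in the parameter. That uniformity supplies the continuity needed to select a worst-case prior, and the measurability needed to localize. The pointwise condition must in general be weighted by the likelihood of the observations. The weight can be dropped when all models give the observation the same law under the optimal control. The sufficient condition and the portfolio problem of \cite{HWX} are separate results and have not been examined here.

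\end{document}
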